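# A projected–gradient interior–point algorithm approaches the stationary set on every linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for merit function methods usually describe cluster points without showing that any exist. We close this gap for the projected–gradient interior–point algorithm of Andreani, Júdice, Martínez and Patrício, run with the line–search point as the next iterate. For every linear complementarity problem and every starting point, one of two things happens. Either the distance to the solution set tends to zero, or the iterates are bounded, only finitely many Newton steps are taken, and all cluster points are stationary for the natural merit function. The same holds for nonlinear problems if the variables that enter nonlinearly stay bounded. With one extra bound on the Newton steps and line–search tolerances $O(k^{-p})$, $p>2$, the whole sequence converges to a stationary point on every linear problem. For row sufficient problems this variant needs only summable tolerances, and its limit is a solution or yields a certificate of infeasibility. In that case tolerances $O(k^{-2})$ give an error $O(k^{-1/2})$, which is sharp.

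**Keywords** Complementarity problems · Interior–point algorithms · Projected gradients · Global convergence

## 1 Introduction

Given a continuously differentiable mapping $H:\mathbb{R}^{2n+m}\to\mathbb{R}^{n+m}$, we look for $z=(x,y,w)\in\mathbb{R}^n\times\mathbb{R}^m\times\mathbb{R}^n$ such that

$$H(x,y,w)=0,\qquad x_iw_i=0,\quad i=1,\dots,n, \tag{1}$$

and

$$x,w\ge 0. \tag{2}$$

The problem is called linear when $H$ is affine. This case contains the Linear Complementarity Problem (LCP) and the optimality conditions of linear and quadratic programs.

Andreani, Júdice, Martínez and Patrício [1] minimize the natural merit function, the sum of squares of the equations (1), subject to (2). Their algorithm takes an inexact Newton step when one is acceptable and a projected–gradient step otherwise. Their main result [1, Theorem 1] says that every cluster point is stationary, and is a solution if it is the limit of a subsequence of Newton iterations. For monotone linear problems, a stationary point either solves the problem or proves it infeasible [2, 10].

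That theorem does not provide a cluster point, and the standard ways of finding one fail. Even for a monotone LCP with a unique solution, the merit function may have unbounded level sets. Its gradient may also tend to zero along a divergent sequence on which the residual stays away from zero (Example 1).

Earlier work deals with this difficulty in several ways. Merit functions have bounded level sets under hypotheses such as the $R_0$ property or, for special functions, monotonicity with strict feasibility [9, 18]. The problem can be replaced by a compact one [3]. Hyperplane projections give convergence on solvable monotone problems [17]. Arguments of Łojasiewicz type give convergence of the whole sequence, also with nonmonotone line–searches, but they presuppose a cluster point [4, 13]. The recent projected–gradient method of [19] assumes bounded iterates in order to approach the solution set, and verifies this assumption for LCPs with a P–matrix.

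For quadratic objectives on polyhedra, Luo and Tseng [15] do obtain convergence without convexity or bounded level sets. However, the natural merit function is quartic. Its quadratic analogue $\frac12\|H\|^2+x^\top w$ is not a substitute: for $H=w-1$ it has the stationary points $(x,0)$, $x\ge1$, none of which is a solution.

In this paper the next iterate is always the point produced by the line–search. We prove the following results.

- For **every** affine $H$, with no hypothesis on the matrix or on solvability, either the iterates approach the solution set, or they are bounded and approach the stationary set (Theorem 1). For nonlinear $H$ it suffices that the variables entering nonlinearly stay bounded. This is automatic for variational inequalities over polytopes.
- If the Newton steps are subject to a length budget and the line–search tolerances are $O(k^{-p})$ with $p>2$, the whole sequence converges for every affine $H$ (Corollary 2).
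- Suppose that $H$ is affine, the budget is used and some cluster point is complementary. Then summable tolerances suffice for convergence, and the tolerances $O(k^{-2})$ used in [1] give sharp rates (Theorem 3). This covers all row sufficient problems, feasible or not (Theorem 4).

For arbitrary data the limit need not be a solution, and we make no such claim.

The main tool is a function that differs from the Euclidean norm by a bounded amount along the iterates and that no projected–gradient step can increase. The closest results we know are the perceptron boundedness theorem [6] and the boundedness of products of projections onto finitely many affine or polyhedral sets [5, 16]. They also draw boundedness from polyhedral structure instead of coercivity, but they concern different iterations.

Section 2 describes the algorithm, and Section 3 proves global convergence. Section 4 treats linear problems. Section 5 gives examples that delimit the results, and Section 6 concludes.

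**Notation**

The symbol $\|\cdot\|$ is the Euclidean norm and $x\circ w$ is the componentwise product. We put $N=2n+m$. The set $J\subseteq\{1,\dots,N\}$ consists of the $2n$ positions of $x$ and $w$ in $z$. The solution set of (1) and (2) is $\mathcal S$. The letters $c$ and $C$ without subscripts denote positive constants that do not depend on the iteration and may change from line to line.

## 2 Projected gradient inexact Newton algorithm

Let $\Omega=\{z\in\mathbb{R}^N: x,w\ge0\}$, $F(z)=(H(z),x\circ w)$ and

$$f=\tfrac12\|F\|^2=\phi+\psi,\qquad \phi(z)=\tfrac12\|H(z)\|^2,\qquad \psi(z)=\tfrac12\|x\circ w\|^2 .$$

For $\eta>0$ let $g(z,\eta)=P_\Omega(z-\eta\nabla f(z))-z$, where $P_\Omega$ is the projection onto $\Omega$. A point $z\in\Omega$ is stationary if $g(z,\eta)=0$, a condition that does not depend on $\eta$.

Fix $\theta\ge0$ and $\sigma>0$ with $\omega=(\theta^2+\sigma^2)^{1/2}<1$. Given $\sigma_1,\dots,\sigma_n\in[0,\sigma]$, an inexact Newton direction at $z$ is a vector $d=(d_x,d_y,d_w)$ such that

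$$\|H'(z)d+H(z)\|\le\theta\|F(z)\| \tag{3}$$

and

$$x_iw_i+x_i(d_w)_i+w_i(d_x)_i=\sigma_i\frac{x^\top w}{n},\qquad i=1,\dots,n. \tag{4}$$

The next two lemmas collect standard facts. The computation in the second one underlies the stationarity results of [2, 10].

**Lemma 1** *Let $z\in\Omega$. If $d$ satisfies (3) and (4), then*

$$\|F(z)+F'(z)d\|\le\omega\|F(z)\|. \tag{5}$$

*If $d=g(z,\eta)$, then for all $\bar z\in\Omega$,*

$$d^\top(z-\bar z)\le-\eta\nabla f(z)^\top(z-\bar z)-\eta\nabla f(z)^\top d-\|d\|^2. \tag{6}$$

*In particular, $\eta\nabla f(z)^\top d\le-\|d\|^2$.*

*Proof* The squares of the right–hand sides of (4) add up to at most $\sigma^2(x^\top w)^2/n\le\sigma^2\|x\circ w\|^2$. With (3), this gives (5). Inequality (6) rearranges the projection inequality $(d+\eta\nabla f(z))^\top(z+d-\bar z)\le0$. The last claim is the case $\bar z=z$. □

**Lemma 2** *Let $z$ be stationary, $r=H(z)$ and $H'(z)=[H_x\ \ H_y\ \ H_w]$. Then $H_y^\top r=0$ and*

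$$(H_x^\top r)_i\,(H_w^\top r)_i\ge(x_iw_i)^3,\qquad i=1,\dots,n.$$

*Proof* Let $\xi=\nabla_xf(z)$ and $\zeta=\nabla_wf(z)$. Stationarity means that $H_y^\top r=0$, $\xi,\zeta\ge0$ and $\xi_ix_i=\zeta_iw_i=0$. The product in the statement equals $(\xi_i-x_iw_i^2)(\zeta_i-x_i^2w_i)=\xi_i\zeta_i+(x_iw_i)^3$. □

We now state the algorithm of [1], whose line–search is of the type introduced in [14].

**Algorithm PGIN**

**Step 0:** *Initial setup.* Choose $z^0\in\Omega$, $\tau\in\,]0,1]$, $0<\bar\eta_1\le\bar\eta_2$, $\rho>0$, $\beta\in\,]0,\frac12[$, $c_{\rm small}\in\,]0,1[$, $c_0>0$ and a summable sequence of tolerances $\gamma_k>0$. Iteration $k$ uses arbitrary values $\eta_k\in[\bar\eta_1,\bar\eta_2]$, $\tau_k\in[\tau,1]$, $\sigma_{k,i}\in[0,\sigma]$ and $c_k\in[0,c_0]$.

**Step 1:** *Stopping test.* If $g(z^k,\eta_k)=0$, stop.

**Step 2:** *Inexact Newton direction.* Seek $d^k$ satisfying (3) and (4) at $z^k$, with $\sigma_i=\sigma_{k,i}$. If there is none, or if $\|d^k\|>c_k$, go to Step 4.

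**Step 3:** *Maximum steplength.* Let $\alpha_k^{\rm break}=\sup\{\alpha\ge0: z^k+\alpha d^k\in\Omega\}$ and $\alpha_k^{\max}=\min\{1,\tau_k\alpha_k^{\rm break}\}$. Go to Step 5 if

$$\alpha_k^{\max}>c_{\rm small}\min\{1,\|d^k\|\}. \tag{7}$$

**Step 4:** *Projected gradient direction.* Set $d^k=g(z^k,\eta_k)$ and $\alpha_k^{\max}=\tau_k$.

**Step 5:** *Line–search.* Starting from $\alpha=\alpha_k^{\max}$, replace $\alpha$ by a number in $[\beta\alpha,(1-\beta)\alpha]$ until

$$\|F(z^k+\alpha d^k)\|\le\|F(z^k)\|-\rho\|\alpha d^k\|^2+\gamma_k. \tag{8}$$

Call the accepted value $\alpha_k$.

**Step 6:** *New iterate.* Set $s^k=\alpha_kd^k$ and $z^{k+1}=z^k+s^k$.

Iteration $k$ is a *gradient iteration* if Step 4 is executed, and a *Newton iteration* otherwise. We put $\ell_k=\|s^k\|$ for Newton iterations and $\ell_k=0$ for gradient iterations.

**Remarks**

1. In [1] the threshold $c_k$ is a constant $c_{\rm big}$, and Step 6 may move to any point of $\Omega$ whose residual does not exceed that of $z^k+s^k$. We exclude such jumps, since they can be arbitrarily long in an unbounded level set.

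2. Some of our results use the following *budget rule*, with $c_{\rm big}>0$ and $\kappa\in\,]0,1[$:

$$c_0=c_{\rm big}\|F(z^0)\|^{1/2},\qquad c_{k+1}=\min\left\{c_k-\kappa\ell_k,\ c_{\rm big}\|F(z^{k+1})\|^{1/2}\right\}. \tag{9}$$

Since $\ell_k\le c_k$, the thresholds stay nonnegative. Summing $\kappa\ell_j\le c_j-c_{j+1}$ gives

$$\sum_{j\ge k}\ell_j\le\frac{c_{\rm big}}{\kappa}\|F(z^k)\|^{1/2}. \tag{10}$$

Forcing the accelerated steps to be summable is a familiar safeguard; see, for instance, [20].

3. Rule (9) does not disturb a Newton process that satisfies $\|d^k\|\le c_{\rm big}\|F(z^k)\|^{1/2}$ and $\|F(z^{k+1})\|\le(1-\kappa)^2\|F(z^k)\|$ for all $k$. In that case induction gives $c_k=c_{\rm big}\|F(z^k)\|^{1/2}$.

4. If the algorithm stops, it does so at a stationary point. From now on $\{z^k\}$ is an infinite sequence generated by Algorithm PGIN. Rule (9) is assumed only where this is stated.

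## 3 Global convergence

Write $F_k=\|F(z^k)\|$, $\Gamma_k=\sum_{j\ge k}\gamma_j$ and $\bar F=F_0+\Gamma_0$.

**Lemma 3** *The sequence $\{F_k\}$ is bounded by $\bar F$ and has a limit $F_*$. The numbers $a_k=F_k-F_*+\Gamma_k$ decrease to zero, and*

$$\rho\|s^k\|^2\le a_k-a_{k+1},\qquad F_k-F_{k+1}\le a_k-a_{k+1}. \tag{11}$$

*In particular, $s^k\to0$.*

*Proof* By (8), $F_{k+1}+\Gamma_{k+1}\le F_k+\Gamma_k-\rho\|s^k\|^2$. All the claims follow, since $F_k\ge0$ and $\Gamma_k$ decreases to zero. □

Given a matrix $L$ with $N$ columns, a set $I\subseteq J$ and a vector $\pi$, let

$$\mathcal P(I,\pi)=\{u\in\Omega:\ Lu=\pi,\ u_j=0\text{ for all }j\in I\}.$$

By Hoffman's error bound [11], there is $\chi>0$, independent of $I$ and $\pi$, such that whenever $\mathcal P(I,\pi)\ne\emptyset$,

$$\operatorname{dist}(z,\mathcal P(I,\pi))\le\chi\Big(\|Lz-\pi\|+\sum_{j\in I}z_j\Big)\qquad\text{for all }z\in\Omega. \tag{12}$$

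The following lemma is the key to the paper. In its application, $p$ is a multiple of $\nabla\phi$, which is orthogonal to $\ker L$, and $v$ is a multiple of $\nabla\psi$, which is nonnegative. Subtracting these vectors cannot move a point outwards along a direction in $\Omega\cap\ker L$, but the projection onto $\Omega$ can. We therefore measure size only on a face of this cone whose free coordinates are large.

**Lemma 4** *Given $L$ and $R,T\ge0$, there are a constant $K$ and a function $\Phi:\mathbb{R}^N\to\mathbb{R}$, with Lipschitz constant $1$, that have the following properties.*

1. *If $z\in\Omega$ and $\|Lz\|\le R$, then $|\Phi(z)-\|z\||\le K$.*
2. *Let $z\in\Omega$, $\alpha\in[0,1]$ and*

$$z^+=z+\alpha\big(P_\Omega(z-p-v)-z\big), \tag{13}$$

*where $p$ is in the range of $L^\top$, $\|p\|\le T$, $v\ge0$ and $v_j=0$ for $j\notin J$. If $\|Lz^+\|\le R$, then $\Phi(z^+)\le\Phi(z)$.*

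*Proof* For $I\subseteq J$, let $P_I$ be the projection onto the closed convex cone $\mathcal P(I,0)$, and let $\delta_I(z)=\|z-P_Iz\|$. As for any closed convex cone,

$$\|P_Iz\|^2=z^\top P_Iz=\|z\|^2-\delta_I(z)^2,\qquad u^\top z\le u^\top P_Iz\quad\text{for }u\in\mathcal P(I,0). \tag{14}$$

Define $b_0=0$,

$$b_{l+1}=b_l+1+\chi\big(R+2T+2n(b_l+\chi R)\big),\qquad l=0,\dots,2n-1,$$

and

$$\Phi(z)=\max_{I\subseteq J}\left(\|P_Iz\|^2+b_{|I|}^2\right)^{1/2}.$$

Each function in the maximum has Lipschitz constant $1$. Moreover, $\|z\|-\delta_\emptyset(z)\le\Phi(z)\le\|z\|+b_{2n}$. By (12), property 1 holds with $K=\chi R+b_{2n}$.

To prove property 2, let $I$ attain the maximum at $z^+$ and put $l=|I|$. By (14), $I$ minimizes $\delta_I(z^+)^2-b_{|I|}^2$. Comparison with the empty set gives $\delta_I(z^+)^2\le b_l^2+\chi^2R^2$. Hence

$$z_j^+\le\delta_I(z^+)\le b_l+\chi R\qquad\text{for }j\in I.$$

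We claim that

$$z_j^+>2T\qquad\text{for }j\in J\setminus I. \tag{15}$$

Suppose that this fails for some $j$, and let $I'=I\cup\{j\}$. By (12),

$$\delta_{I'}(z^+)\le\chi\big(R+2T+2n(b_l+\chi R)\big)<b_{l+1}-b_l.$$

Therefore

$$\delta_{I'}(z^+)^2-b_{l+1}^2<b_l^2-2b_lb_{l+1}\le-b_l^2\le\delta_I(z^+)^2-b_l^2,$$

which contradicts the choice of $I$. So (15) holds.

For $j\in J$, formula (13) reads

$$z_j^+-z_j=\alpha\max\{-z_j,\,-p_j-v_j\},$$

and this is at most $T$. If $j\in J\setminus I$, then (15) gives $z_j>T\ge p_j$, and so $z_j^+-z_j\le-\alpha p_j$. If $j\notin J$, then $z_j^+-z_j=-\alpha p_j$.

The vector $u=P_Iz^+$ vanishes on $I$, is nonnegative on $J$ and lies in $\ker L$. Thus $u^\top(z^+-z)\le-\alpha u^\top p=0$. By (14),

$$\|u\|^2=u^\top z^+\le u^\top z\le\|u\|\,\|P_Iz\|.$$

Hence $\|P_Iz^+\|\le\|P_Iz\|$. Since $I$ attains the maximum at $z^+$, we conclude that $\Phi(z^+)\le\Phi(z)$. □

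We separate the linear and nonlinear parts of $H$ by writing

$$H(z)=Az+h(Ez), \tag{16}$$

where $A$ and $E$ are matrices and $h$ is continuously differentiable. Every $H$ has this form with $E$ equal to the identity. An affine $H$ has this form with $E=0$.

**Theorem 1** *Let $H$ be given by (16) and assume that $\{Ez^k\}$ is bounded, which is no restriction when $H$ is affine. Then there is a constant $K$ such that*

$$\|z^k\|\le\|z^0\|+2K+\sum_{j<k}\ell_j\qquad\text{for all }k, \tag{17}$$

*and exactly one of the following alternatives holds.*

1. *$F(z^k)\to0$, the set $\mathcal S$ is nonempty, and $\operatorname{dist}(z^k,\mathcal S)\to0$.*
2. *$F_*>0$, there are only finitely many Newton iterations, $\{z^k\}$ is bounded, and all its cluster points are stationary.*

*In both cases the distance from $z^k$ to the set of stationary points tends to zero.*

*Proof* Let $L=\begin{bmatrix}A\\E\end{bmatrix}$. Since $Az^k=H(z^k)-h(Ez^k)$, Lemma 3 shows that $\|Lz^k\|\le R$ for some $R$. A gradient iteration has the form (13) with

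$$p=\eta_k\big(A^\top+E^\top h'(Ez^k)^\top\big)H(z^k),\qquad v=\eta_k\nabla\psi(z^k).$$

These vectors $p$ lie in the range of $L^\top$, and their norms are bounded by some $T$. The vectors $v$ are nonnegative and vanish outside $J$.

By Lemma 4, $\Phi$ does not increase in a gradient iteration. By the Lipschitz property, it increases by at most $\ell_k$ in a Newton iteration. Property 1 of Lemma 4 now gives (17).

*Case 1: $F_*=0$.* We have $\min\{x_i^k,w_i^k\}\le F_k^{1/2}$. From any subsequence we can therefore extract another one along which $Lz^k\to\pi$ and $z_j^k\to0$ for all $j$ in a fixed set $I$ containing one position from each pair $(x_i,w_i)$.

The image of $\Omega$ under $z\mapsto(Lz,(z_j)_{j\in I})$ is a polyhedral cone. It is closed, so it contains $(\pi,0)$, and $\mathcal P(I,\pi)\ne\emptyset$. Since $H(z)$ is a continuous function of $Lz$, it vanishes on $\mathcal P(I,\pi)$. Thus $\mathcal P(I,\pi)\subseteq\mathcal S$. By (12), $\operatorname{dist}(z^k,\mathcal S)\to0$ along the extracted subsequence. The first subsequence was arbitrary, so alternative 1 holds.

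*Case 2: $F_*>0$.* We first prove boundedness. The derivative $h'$ is uniformly continuous on bounded sets, and the error in linearizing $x\circ w$ along a step $s$ is $s_x\circ s_w$ at every point. Hence there is a function $\varepsilon(t)$, tending to zero with $t$, such that

$$\|F(z^k+s)-F(z^k)-F'(z^k)s\|\le\varepsilon(\|s\|)\,\|s\|\qquad\text{for all }k\text{ and }s.$$

In a Newton iteration $\|d^k\|\le c_0$. So (5) gives, for $\alpha\in[0,1]$,

$$\|F(z^k+\alpha d^k)\|\le F_k-\alpha\big[(1-\omega)F_k-c_0\,\varepsilon(\|\alpha d^k\|)\big].$$

Let $\zeta=(1-\omega)F_*/2$. It follows that there is $\bar t>0$ such that, in all sufficiently late Newton iterations,

$$\|F(z^k+\alpha d^k)\|\le F_k-\zeta\alpha\qquad\text{if }\alpha\in[0,1]\text{ and }\|\alpha d^k\|\le\bar t. \tag{18}$$

Since $s^k\to0$, we may take $\alpha=\alpha_k$, and (11) gives $\zeta\alpha_k\le a_k-a_{k+1}$. The steplengths of the Newton iterations are thus summable. As $\ell_k\le c_0\alpha_k$, inequality (17) shows that $\{z^k\}$ is bounded.

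The rest is the backtracking argument of [1]. Suppose that there are infinitely many Newton iterations. By (5), they satisfy

$$(1-\omega)F_k\le\|F'(z^k)\|\,\|d^k\|. \tag{19}$$

So $\|d^k\|$ and, by (7), $\alpha_k^{\max}$ are bounded away from zero along them, while $\alpha_k\to0$. In each late Newton iteration, some trial value $\alpha_k'\le\alpha_k/\beta$ was therefore rejected. But $\alpha_k'\to0$, so eventually (18) applies to $\alpha_k'$ and $\zeta\alpha_k'\ge\rho\|\alpha_k'd^k\|^2$. Then $\alpha_k'$ satisfies (8), a contradiction.

Finally, let $z^*$ be a cluster point. Take a subsequence along which $z^k\to z^*$ and $\eta_k\to\eta$, so that $d^k\to\bar d=g(z^*,\eta)$. If $\bar d\ne0$, then $\alpha_k\to0$ along this subsequence. Since $\alpha_k^{\max}\ge\tau$, there are rejected values $\alpha_k'\to0$, and these satisfy

$$\frac{\|F(z^k+\alpha_k'd^k)\|-F_k}{\alpha_k'}>-\rho\,\alpha_k'\|d^k\|^2.$$

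The function $\|F\|$ is continuously differentiable near $z^*$, and its gradient at $z^*$ is $\nabla f(z^*)/F_*$. The Mean Value Theorem gives $\nabla f(z^*)^\top\bar d\ge0$, contrary to Lemma 1. Hence $\bar d=0$, and $z^*$ is stationary. □

To study convergence of the whole sequence we need two auxiliary estimates.

**Lemma 5** *Assume that $\{z^k\}$ is bounded and $\nabla f$ is locally Lipschitz. There are $\underline\alpha>0$ and $C_0>0$ such that every gradient iteration satisfies*

$$\alpha_k\ge\underline\alpha,\qquad 0\le-\nabla f(z^k)^\top s^k\le C_0(a_k-a_{k+1}).$$

*Proof* Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on a ball containing all the points $z^k$ and $z^k+d^k$. For $\alpha\in[0,1]$,

$$|f(z^k+\alpha d^k)-f(z^k)-\alpha\nabla f(z^k)^\top d^k|\le\tfrac{\Lambda}{2}\|\alpha d^k\|^2. \tag{20}$$

If also $\alpha\le1/(\Lambda\bar\eta_2)$, Lemma 1 shows that $f$ decreases by at least $\alpha\|d^k\|^2/(2\bar\eta_2)$. Then $\|F\|$ decreases by at least $\alpha\|d^k\|^2/(2\bar\eta_2\bar F)$, and (8) holds provided that $\alpha\le1/(2\rho\bar\eta_2\bar F)$. Thus

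$$\alpha_k\ge\min\{\tau,\ \beta/(\Lambda\bar\eta_2),\ \beta/(2\rho\bar\eta_2\bar F)\}.$$

By Lemma 1, (20) and (11),

$$0\le-\nabla f(z^k)^\top s^k\le\tfrac12(F_k^2-F_{k+1}^2)+\tfrac{\Lambda}{2}\|s^k\|^2\le\Big(\bar F+\frac{\Lambda}{2\rho}\Big)(a_k-a_{k+1}).\qquad\square$$

**Lemma 6** *Let $0<\nu<1$ and $0<\lambda\le\nu/(1-\nu)$. If a nonnegative nonincreasing sequence satisfies $t_k\le C(t_k-t_{k+1})^\nu+Ck^{-\lambda}$ for all $k\ge k_0\ge1$, then $t_k=O(k^{-\lambda})$.*

*Proof* Let $k\ge k_0$. Some $j\in[k,2k-1]$ has $t_j-t_{j+1}\le t_k/k$, so $t_{2k}\le t_j\le C(t_k/k)^\nu+Ck^{-\lambda}$. Put $u_k=k^\lambda t_k$. Since $\lambda\le\nu(\lambda+1)$, we get $u_{2k}\le2^\lambda C(u_k^\nu+1)$. As $\nu<1$, the numbers $u_k$ are bounded for $k=2^lk_0$, $l=0,1,\dots$. Monotonicity of $t_k$ gives the claim for all $k$. □

Once boundedness is available, a Łojasiewicz argument in the style of [4] applies to the second alternative.

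**Theorem 2** *In Theorem 1, suppose that $F_*>0$, that $h$ is real analytic and that $\Gamma_k=O(k^{-\lambda})$ for some $\lambda>1$. Then $\sum_k\|s^k\|<\infty$, and $\{z^k\}$ converges to a stationary point.*

*Proof* Let $N_\Omega$ denote the normal cone. We use the Łojasiewicz inequality [7, Theorem 3.1] for the sum of $f$ and the indicator function of $\Omega$. It says that for each stationary point $z^*$ there are $C$ and $\vartheta\in\,]0,1[$ such that

$$|f(u)-f(z^*)|^{\vartheta}\le C\operatorname{dist}\big(0,\nabla f(u)+N_\Omega(u)\big)$$

for all $u\in\Omega$ near $z^*$. The cluster points form a compact set of stationary points on which $f=f_*:=F_*^2/2$. By a finite covering, one constant and one exponent $\vartheta\in\,]\frac12,1[$ serve in a neighborhood of this set.

All late iterations are gradient iterations. For these, put $u^k=z^k+d^k$. Then $-\nabla f(z^k)-d^k/\eta_k\in N_\Omega(u^k)$, and $\|d^k\|\le\|s^k\|/\underline\alpha\to0$. With $\nu=1/(2\vartheta)\in\,]\frac12,1[$, we obtain for large $k$

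$$|f(u^k)-f_*|\le C\|d^k\|^{1/\vartheta}\le C(a_k-a_{k+1})^\nu.$$

By (20), (11) and Lemma 5, $f(z^k)-f(u^k)\le C(a_k-a_{k+1})$. Also $F_k-F_*\le(f(z^k)-f_*)/F_*$. Therefore

$$a_k\le C(a_k-a_{k+1})^\nu+\Gamma_k.$$

Lemma 6 gives $a_k=O(k^{-\lambda'})$ with $\lambda'=\min\{\lambda,\nu/(1-\nu)\}>1$. By (11) and the Cauchy–Schwarz inequality,

$$\sum_{j=k}^{2k-1}\|s^j\|\le(ka_k/\rho)^{1/2}=O\big(k^{(1-\lambda')/2}\big).$$

Summing over $k=1,2,4,\dots$ completes the proof. □

Consider now the Variational Inequality Problem of finding $\bar x\in\mathcal K=\{x\ge0:Bx=b\}$ such that $G(\bar x)^\top(x-\bar x)\ge0$ for all $x\in\mathcal K$, where $G:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable. It takes the form (1) and (2) with

$$H(x,y,w)=\big(G(x)-B^\top y-w,\ Bx-b\big). \tag{21}$$

The next result needs neither a strictly positive point in $\mathcal K$ nor a rank condition on $B$.

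**Corollary 1** *If $\mathcal K$ is nonempty and bounded, the conclusions of Theorem 1 hold for (21). If, in addition, $u^\top G'(x)u\ge0$ for all $x\ge0$ and $u\in\ker B$, then $F(z^k)\to0$ and $\operatorname{dist}(z^k,\mathcal S)\to0$.*

*Proof* Take $Ez=x$ in (16). The only $u\ge0$ with $Bu=0$ is $u=0$. Since $x^k\ge0$ and $\|Bx^k-b\|\le\bar F$, the sequence $\{x^k\}$ is bounded, and Theorem 1 applies.

For the second claim it suffices to show, as in [2], that every stationary point $z$ is a solution. Write $H(z)=(r_1,r_2)$. Lemma 2 gives $Br_1=0$ and $\sum_i(x_iw_i)^3\le-r_1^\top G'(x)r_1\le0$, so $x\circ w=0$. Then $-r_1=\nabla_wf(z)\ge0$, which forces $r_1=0$. Now $\nabla_xf(z)=B^\top r_2$, so $x$ minimizes $\|Bx-b\|$ over $x\ge0$. Hence $r_2=0$. □

## 4 The linear case

In this section

$$H(z)=Az-q=A_1x+A_2y+A_3w-q,$$

and (12) is used with $L=A$.

Theorem 2 leaves out the case $F_*=0$. There the decrease of $f$ guaranteed by (8) carries a factor $F_k$ that tends to zero, and the preceding proof breaks down. We use instead a quasi–Fejér argument, as is done for convex functions in [12]. Although $f$ is not convex, it satisfies the one convexity inequality that this argument needs.

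Let $\mathcal M$ be the set of points $\bar z$ that minimize $\phi$ over $\Omega$ and satisfy $\bar x\circ\bar w=0$. These points are global minimizers of $f$ over $\Omega$, and $\mathcal S\subseteq\mathcal M$. A stationary point with $x\circ w=0$ belongs to $\mathcal M$, because $\nabla\psi$ vanishes there and $\phi$ is convex. For $\bar z\in\mathcal M$, let

$$\operatorname{rad}(\bar z)=\tfrac13\min\{\bar z_j:\ j\in J,\ \bar z_j>0\},$$

with $\min\emptyset=\infty$.

**Lemma 7** *Let $\bar z\in\mathcal M$ and $z\in\Omega$. Then*

$$\|A(z-\bar z)\|^2+\|x\circ w\|^2\le2\big(f(z)-f(\bar z)\big). \tag{22}$$

*If $\|z-\bar z\|\le\operatorname{rad}(\bar z)$, then also*

$$\nabla f(z)^\top(z-\bar z)\ge f(z)-f(\bar z). \tag{23}$$

*Proof* Inequality (22) follows by expanding the quadratic $\phi$ at $\bar z$ and using $\nabla\phi(\bar z)^\top(z-\bar z)\ge0$.

If $\|z-\bar z\|\le\operatorname{rad}(\bar z)$, then $\bar z_j\le\frac32z_j$ for all $j\in J$. At most one of $\bar x_i$ and $\bar w_i$ is nonzero, so $\bar x_iw_i+x_i\bar w_i\le\frac32x_iw_i$. Therefore

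$$\nabla\psi(z)^\top(z-\bar z)=\sum_{i=1}^nx_iw_i\,(2x_iw_i-\bar x_iw_i-x_i\bar w_i)\ge\psi(z).$$

Adding $\nabla\phi(z)^\top(z-\bar z)\ge\phi(z)-\phi(\bar z)$ gives (23). □

**Lemma 8** *Assume that $\{z^k\}$ is bounded. There are $C_1,C_2>0$ with the following property. If $\bar z\in\mathcal M$ and $k$ are such that*

$$\Delta=\|z^k-\bar z\|+\sqrt{C_1a_k}+\sum_{j\ge k}\ell_j$$

*is finite and at most $\operatorname{rad}(\bar z)$, then*

$$\|z^j-\bar z\|\le\Delta\quad\text{for all }j\ge k,\qquad\sum_{j\ge k}\big(f(z^j)-f(\bar z)\big)\le C_2\Delta^2.$$

*Proof* Take $\underline\alpha$ and $C_0$ from Lemma 5, and put

$$C_1=2\bar\eta_2C_0,\qquad D_j=f(z^j)-f(\bar z)\ge0,\qquad e_j=\big(\|z^j-\bar z\|^2+C_1a_j\big)^{1/2}.$$

In a gradient iteration, (6) and $\alpha_j\le1$ give

$$\|z^{j+1}-\bar z\|^2\le\|z^j-\bar z\|^2-2\alpha_j\eta_j\nabla f(z^j)^\top(z^j-\bar z)-2\eta_j\nabla f(z^j)^\top s^j.$$

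If $e_j\le\Delta$, then (23) applies at $z^j$, and Lemma 5 yields

$$e_{j+1}^2\le e_j^2-2\underline\alpha\,\bar\eta_1D_j. \tag{24}$$

In a Newton iteration, $e_{j+1}\le e_j+\ell_j$. By induction, $e_j\le e_k+\sum_{i=k}^{j-1}\ell_i\le\Delta$ for all $j\ge k$. This proves the first claim.

A Newton iteration increases $e_j^2$ by at most $2\Delta\ell_j$. By (24), the sum of $D_j$ over the gradient iterations $j\ge k$ is thus at most $3\Delta^2/(2\underline\alpha\bar\eta_1)$.

It remains to sum over the Newton iterations. Since $H$ is affine, (5) gives, for $\alpha\in[0,1]$,

$$\|F(z^j+\alpha d^j)\|\le F_j-\alpha(1-\omega)F_j+\|\alpha d^j\|^2. \tag{25}$$

So every trial value $\alpha\le(1-\omega)F_j/((1+\rho)c_0^2)$ is accepted. By (7), (19) and boundedness, $\alpha_j^{\max}\ge cF_j$. Hence $\alpha_j\ge cF_j$. From (25) and (11),

$$(1-\omega)\alpha_jF_j\le(1+1/\rho)(a_j-a_{j+1}).$$

Thus $D_j\le\frac12F_j^2\le C(a_j-a_{j+1})$, and these terms add up to at most $Ca_k\le C\Delta^2/C_1$. None of the constants depends on $\bar z$ or $k$. □

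**Theorem 3** *Let $H$ be affine. Assume that rule (9) is used or that $F_*>0$. Then $\{z^k\}$ is bounded and its cluster points are stationary. Suppose that some cluster point $z^*$ satisfies $x^*\circ w^*=0$, as is always the case if $F_*=0$. Then:*

1. *$z^k\to z^*$, and $z^*$ is a global minimizer of $f$ over $\Omega$.*
2. *If $\Gamma_k=O(1/k)$, then*

$$\|z^k-z^*\|=O(k^{-1/2}),\qquad 0\le\|F(z^k)\|-\|F(z^*)\|=O(k^{-1}). \tag{26}$$

*Proof* For all large $k$,

$$\sum_{j\ge k}\ell_j\le C\sqrt{a_k}. \tag{27}$$

Indeed, if $F_*>0$, the left–hand side is eventually zero by Theorem 1. If $F_*=0$, then $F_k\le a_k$ and (10) applies. Boundedness now follows from (17), and stationarity of the cluster points from Theorem 1.

The complementary cluster point $z^*$ belongs to $\mathcal M$. Take $\bar z=z^*$ in Lemma 8. Along a subsequence converging to $z^*$, the number $\Delta$ tends to zero. So $z^k\to z^*$, which proves part 1.

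For part 2 we apply Lemma 8 with a point $\bar z$ that depends on $k$. Put

$$D_k=f(z^k)-f(z^*),\qquad t_k=\big(\sqrt{2D_k}+\Gamma_k\big)^{1/2}.$$

Then $0<t_k\to0$. Since $F_k^2=F_*^2+2D_k$, we have $a_k\le t_k^2$. By (22),

$$\|Az^k-Az^*\|\le t_k^2,\qquad\min\{x_i^k,w_i^k\}\le t_k,\quad i=1,\dots,n. \tag{28}$$

By (27), there is $C_3\ge1$ such that $\sqrt{C_1a_k}+\sum_{j\ge k}\ell_j\le C_3t_k$ for large $k$. Let $C_4=(2n+1)\chi+C_3$ and $Q=4C_4$.

The $2n+1$ intervals $]Q^lt_k,Q^{l+1}t_k]$, $l=0,\dots,2n$, are disjoint. So one of them contains none of the $2n$ numbers $z_j^k$, $j\in J$. Write this interval as $]t,Qt]$, where $t_k\le t\le Q^{2n}t_k$, and let

$$I=\{j\in J:\ z_j^k\le t\}.$$

By (28), $I$ contains a position from each pair $(x_i,w_i)$. Hence $\mathcal P(I,Az^*)\subseteq\mathcal M$. Since $z^k\to z^*$ and $t\to0$, for large $k$ we have $z_j^*=0$ for all $j\in I$, so this polyhedron is nonempty. Let $\bar z$ be its point nearest to $z^k$. By (12) and (28), for large $k$,

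$$\|z^k-\bar z\|\le\chi(t_k^2+2nt)\le(2n+1)\chi t.$$

Thus $\Delta\le C_4t$ in Lemma 8. On the other hand, if $j\in J$ and $\bar z_j>0$, then $j\notin I$, and so $\bar z_j>Qt-C_4t=3C_4t$. Therefore $\Delta\le\operatorname{rad}(\bar z)$.

By Lemma 8, all later iterates and their limit $z^*$ lie within $\Delta$ of $\bar z$. We obtain, for all large $k$,

$$\sup_{j\ge k}\|z^j-z^*\|\le Ct_k,\qquad S_k:=\sum_{j\ge k}D_j\le Ct_k^2. \tag{29}$$

The second inequality implies $S_k\le C(S_k-S_{k+1})^{1/2}+C/k$. Lemma 6, with $\nu=\frac12$ and $\lambda=1$, gives $S_k=O(1/k)$.

Consequently, for each large $k$ there is $i\in[k/2,k]$ with $D_i\le C/k^2$, and hence $t_i^2\le C/k$. By (29), $\|z^k-z^*\|\le Ct_i$. Also $0\le F_k-F_*\le a_k\le a_i\le t_i^2$. This proves (26). □

**Corollary 2** *Let $H$ be any affine mapping. If rule (9) is used and $\gamma_k=O(k^{-p})$ for some $p>2$, then $\{z^k\}$ converges to a stationary point.*

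*Proof* Apply Theorem 3 if $F_*=0$, and Theorem 2 with $\lambda=p-1$ if $F_*>0$. □

We call the linear problem *feasible* if $H(z)=0$ for some $z\in\Omega$. We call it *row sufficient* if, for every $r$,

$$A_2^\top r=0\ \text{ and }\ (A_1^\top r)\circ(A_3^\top r)\ge0\quad\Longrightarrow\quad(A_1^\top r)\circ(A_3^\top r)=0. \tag{30}$$

For $H=Mx-w-q$, condition (30) says that $M$ is row sufficient in the sense of [8]. This class contains the positive semidefinite matrices, the P–matrices and all sufficient matrices. It is known from [8] that such an LCP is solvable when it is feasible. The next theorem shows that the algorithm detects, in the limit, which case occurs.

**Theorem 4** *Let the linear problem be row sufficient, and let $\{\gamma_k\}$ be any summable positive sequence.*

1. *If the problem is feasible, then $F(z^k)\to0$ and $\operatorname{dist}(z^k,\mathcal S)\to0$. Under rule (9), $\{z^k\}$ converges to a solution $z^*$.*
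2. *If the problem is infeasible, then, with or without rule (9), $\{z^k\}$ converges to a global minimizer $z^*$ of $f$ over $\Omega$. The vector $r=H(z^*)$ is a certificate of infeasibility:*

$$A_1^\top r\ge0,\qquad A_2^\top r=0,\qquad A_3^\top r\ge0,\qquad q^\top r<0.$$

*If $\Gamma_k=O(1/k)$, the rates (26) hold in part 2 and, under rule (9), in part 1.*

*Proof* By Lemma 2 and (30), every stationary point satisfies $x\circ w=0$ and so lies in $\mathcal M$.

If the problem is feasible, then $\mathcal M=\mathcal S$. This excludes alternative 2 of Theorem 1, and the remaining claims follow from Theorem 3.

If the problem is infeasible, alternative 1 is excluded. So $F_*>0$, and Theorem 3 applies again. The limit minimizes $\phi$ over the cone $\Omega$. This gives the three conditions on $A^\top r$, together with $(z^*)^\top A^\top r=0$. Hence $q^\top r=(Az^*-r)^\top r=-\|r\|^2<0$. □

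Condition (30) holds for (21) when $G$ is affine and its matrix $M$ is positive semidefinite on $\ker B$. Indeed, if $r=(r_1,r_2)$ and $Br_1=0$, the products in (30) add up to $-r_1^\top Mr_1\le0$. Theorem 4 therefore covers monotone affine variational inequalities, linear programs and convex quadratic programs. Their feasible sets may be empty, unbounded or without strictly positive points.

## 5 Examples

In all the examples $m=0$. The first one shows why Theorem 1 does not follow from the usual estimates on the merit function.

**Example 1** Let $n=1$ and $H=w-1$. This LCP is monotone and strictly feasible, and $(0,1)$ is its only solution. At $(x,w)=(t,1/(1+t^2))$ we have

$$f=\frac{t^2}{2(1+t^2)},\qquad\nabla f=\Big(\frac{t}{(1+t^2)^2},\,0\Big).$$

As $t\to\infty$, the gradient tends to zero while $f\to\frac12$. Theorem 1 shows that the algorithm cannot escape to infinity along this valley.

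The second example shows that, with a constant threshold, alternative 1 of Theorem 1 cannot be strengthened to boundedness. In particular, the sequence may have no cluster point, and [1, Theorem 1] then gives no information.

**Example 2** Let $n=1$, $H=w$, $c_k=c_{\rm big}$ and $\tau_k=\tau<1$. Choose $\delta\in\,]0,\sigma]$ with $2\delta<\min\{c_{\rm big},\tau\}$. Start from $(1,\delta)$ and take $\sigma_{k,1}=\delta/x^k$.

The exact Newton direction is $d^k=(\delta,-w^k)$, and $\alpha_k^{\max}=\tau$. This direction passes the tests of Steps 2 and 3. The iterates stay positive and are not stationary, so there are infinitely many Newton iterations. By Theorem 1, $w^k=\delta\prod_{j<k}(1-\alpha_j)\to0$. As $\alpha_j\le\tau<1$, this forces $\sum_j\alpha_j=\infty$. Hence $x^k=1+\delta\sum_{j<k}\alpha_j\to\infty$.

The third example shows that both exponents in (26) are sharp, even for a positive definite matrix.

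**Example 3** Let $n=2$, $H=x-w$ and $\sigma_{k,i}=\sigma$. The only solution is $z^*=0$. Start from $x^0=w^0=(t_0,0)$, where $t_0>0$ and $\bar\eta_2t_0^2\le\frac12$.

At a point $x=w=(t,0)$ with $t>0$, equation (4) has no solution for $i=2$. So every iteration is a gradient iteration, and $x^k=w^k=(t_k,0)$ with $t_{k+1}=t_k(1-\alpha_k\eta_kt_k^2)$. Since $(1-u)^{-2}\le1+6u$ on $[0,\frac12]$, we get $t_{k+1}^{-2}\le t_k^{-2}+6\bar\eta_2$. Thus

$$\|F(z^k)\|=\tfrac12\|z^k-z^*\|^2=t_k^2\ge\frac{1}{t_0^{-2}+6\bar\eta_2k}.$$

The last example shows that the hypothesis on $\{Ez^k\}$ cannot be dropped for nonlinear problems, even monotone ones.

**Example 4** Let $n=1$ and $H=w+e^{-x}$. Then $\partial f/\partial w>0$ on $\Omega$, while $\partial f/\partial x<0$ when $w=0$. There is no stationary point, so neither alternative of Theorem 1 can hold.

## 6 Conclusions

For linear complementarity problems, the convergence theorem of [1] needs no cluster point hypothesis, provided that the line–search point is taken as the next iterate. The iterates always approach the stationary set, and they can be unbounded only while approaching the solution set. The same is true for nonlinear problems whose nonlinear variables stay bounded. With a budget on the Newton steps, the algorithm converges on every row sufficient problem, either to a solution or to a point that certifies infeasibility.

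For arbitrary linear problems, convergence of the whole sequence was proved with the budget and with tolerances $O(k^{-p})$, $p>2$. This condition on the tolerances is used only when no cluster point is complementary, and we have not determined whether it is necessary in that case. The rates (26) are asymptotic, with constants that depend on the problem and on the run, so they do not give a polynomial complexity bound.

## References

1. Andreani, R., Júdice, J.J., Martínez, J.M., Patrício, J.: A projected–gradient interior–point algorithm for complementarity problems. Numer. Algorithms (2010). doi:10.1007/s11075-010-9439-0
2. Andreani, R., Júdice, J.J., Martínez, J.M., Patrício, J.: On the natural merit function for solving complementarity problems. Math. Program. **130**, 211–223 (2011)
3. Andreani, R., Martínez, J.M.: Reformulation of variational inequalities on a simplex and compactification of complementarity problems. SIAM J. Optim. **10**, 878–895 (2000)
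4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
5. Bauschke, H.H., Tung, T.T.: On a result by Meshulam. arXiv:2506.22553 (2025)
6. Block, H.D., Levin, S.A.: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Am. Math. Soc. **26**, 229–235 (1970)
7. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
8. Cottle, R.W., Pang, J.S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
9. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
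10. Friedlander, A., Martínez, J.M., Santos, S.A.: Solution of linear complementarity problems using minimization with simple bounds. J. Glob. Optim. **6**, 253–267 (1995)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
12. Iusem, A.N.: On the convergence properties of the projected gradient method for convex optimization. Comput. Appl. Math. **22**, 37–52 (2003)
13. Kanzow, C., Lehmann, L.: Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376 (2024)
14. Li, D.-H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. **13**, 181–201 (2000)
15. Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178 (1993)
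16. Meshulam, R.: On products of projections. Discrete Math. **154**, 307–310 (1996)
17. Solodov, M.V., Svaiter, B.F.: A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem. SIAM J. Optim. **10**, 605–625 (2000)
18. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
19. Xiao, L., Zhang, W., Zhong, J.: A safeguarded projected-gradient framework for complementarity constrained least squares problems. arXiv:2607.20786 (2026)
20. Zhang, J., O'Donoghue, B., Boyd, S.: Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. SIAM J. Optim. **30**, 3170–3197 (2020)
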